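\documentclass[twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hs}{\widehat{s}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\begin{document}
\title{Minimax Restoration of Sparse Images\\ for an Arbitrary Finite Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the recovery of a digital image from its convolution with a known, finitely supported kernel, observed in white Gaussian noise. Nothing is assumed about the zeros of the frequency response. Firstly, we determine the minimax mean square error, up to logarithmic factors, for every such kernel. The result covers sparse images and $\ell^p$ balls, as well as total variation balls when the kernel has nonzero sum. It is expressed by one formula, in which the frequency response is maximized over ellipses. Secondly, we show that this error is attained adaptively by a convex program built on an analysis family matched to the level curves of the response. New exponents follow. With $k$ nonzero pixels, the error grows like $k^2$ for a uniform blur, and like $k^{3/2}$ when the response has simple zeros along curves with at most ordinary inflections. In the latter case, one-pass shrinkage with localized synthesis vectors is shown to lose a power of the signal-to-noise ratio, whatever the prefilter and the nonlinearities.
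\end{abstract}

\section{Introduction}
Most blurs met in imaging erase some frequencies. The response of a uniform blur vanishes on straight lines, and that of a defocus blur vanishes on closed curves. An inverse filter amplifies the noise without bound near these sets, so the missing components have to be inferred from prior information, usually sparsity. How accurately this can be done is a basic question of image restoration.

The answer is known when the operator is almost diagonal in a representation that also sparsifies the signal. The wavelet-vaguelette decomposition \cite{Don95} is minimax for homogeneous operators. Mirror wavelets \cite{KM03} handle a response vanishing at the highest frequency, and curvelets \cite{CD02} handle the recovery of edges from Radon data. Total variation classes are treated in \cite{AM20}, assuming that vaguelettes exist. Responses with many zeros have mainly been studied in one dimension, for the boxcar kernel \cite{JR04,JKPR04} and in density deconvolution \cite{HM07,BG21}; see also \cite{Fel24} for noiseless sparse recovery. In one dimension the zeros are isolated, and no geometry is involved.

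For general kernels, hybrid methods are available. ForWaRD \cite{NCB04} applies a Fourier shrinkage followed by a wavelet shrinkage. Pesquet, Benazza-Benyahia and Chaux \cite{PBC09} allow any analysis family, any pointwise nonlinearities and any synthesis family, and they tune the estimator by Stein's unbiased risk estimate. Their risk estimate contains the sum of $|H|^{-2}$ over the retained frequencies, where $H$ is the frequency response, and a neighbourhood of the zeros of $H$ is discarded to keep its variance under control. Their framework raises three questions. What is the smallest achievable error for a given blur? Which analysis vectors does that blur call for? Is one pass of shrinkage enough? General sparse regression bounds based on restricted eigenvalues \cite{BRT09} do not settle these questions, since they miss the correct order by a power of the sparsity (Remark~\ref{re:ex}).

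In this paper, we answer the first two questions for every finite two-dimensional kernel, up to logarithmic factors. The minimax error is governed by the mean of $|H|^{-2}$, after $|H|$ has been replaced by its maximum over a sliding ellipse whose area is inversely proportional to the sparsity. The analysis vectors are obtained by cutting the level sets of $|H|$ into curved cells. The third question has a negative answer for curved zero sets and localized synthesis vectors. To our knowledge, the minimax order was not known for any blur whose response vanishes on a curved set.

Several tools are borrowed. Minimizing a norm under constraints on the analysis coefficients of the residual is an established idea \cite{Com93,Nem00,CT07}, developed systematically in \cite{JN20,JN26}. The passage from a null space inequality to an error bound is standard \cite{CDD09}. The proof of our null space inequality uses the bilinear $L^2$ estimate of planar restriction theory \cite{Fef70}, the Whitney decomposition of \cite{TVV98}, and a broad/narrow dichotomy in the spirit of \cite{BG11}. Sublevel sets of bivariate polynomials are cut into curved pieces in \cite{LY21} for the purpose of decoupling, and restriction estimates are applied to exact recovery from missing frequencies in \cite{IM25}. What is new here is an inequality valid for all kernels, whose constant matches a statistical lower bound.

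Section~\ref{se:pb} states the problem and defines the quantity that governs the risk. The analysis family and the main inequality are given in Section~\ref{se:family}. The minimax risk is determined in Section~\ref{se:risk}. Section~\ref{se:case} gives explicit exponents and the lower bound for one-pass estimators, and Section~\ref{se:concl} concludes. The longer proofs are in the appendices. Table~\ref{tab:not} lists the notations.

\begin{table}[t]
\caption{Notations.\label{tab:not}}
\centering
\begin{tabular}{|l|l|}
\hline
Variable & Definition\\ \hline
$\DD$, $D=N^2$ & pixel grid and its size\\ \hline
$s$, $r$, $n$ & image, observation, noise of variance $\gamma$\\ \hline
$h$, $H$ & kernel and frequency response\\ \hline
$\TT$, $\mu$ & $[-\pi,\pi]^2$ and its uniform probability measure\\ \hline
$H_B(\omega)$ & maximum of $|H|$ on $\omega+B$\\ \hline
$\Gamma(k)$ & noise gain at sparsity $k$\\ \hline
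$(\varphi_\ell)_{1\le\ell\le L}$ & analysis vectors\\ \hline
$\|\cdot\|$, $\|\cdot\|_*$ & Euclidean norm, largest analysis coefficient\\ \hline
$P_A$ & projection onto the frequencies in $A$\\ \hline
$v_T$ & restriction of $v$ to the pixels in $T$\\ \hline
\end{tabular}
\end{table}

\section{Problem statement}\label{se:pb}
\subsection{Background}
Let $\DD=\{0,\ldots,N-1\}^2$ with $N\ge4$, and let $D=N^2$. An image $s\in\RR^{\DD}$ is extended by zero to $\ZZ^2$. Its Fourier transform is $S(\omega)=\sum_x s(x)e^{-\imath\omega\cdot x}$, and $H$, $V$ are defined likewise from $h$, $v$.

\begin{assum}\label{as:h}
The kernel $h$ is real, it is supported in $\{-q,\ldots,q\}^2$ for some $q\ge1$, and $\max|H|=1$.
\end{assum}
The last condition is only a normalization. We observe
\begin{equation}
r(x)=(h*s)(x)+n(x),\qquad x\in\DD',
\end{equation}
where $\DD'=\{-q,\ldots,N-1+q\}^2$ and the $n(x)$ are independent $\mathcal N(0,\gamma)$ variables. Both $h$ and $\gamma>0$ are known, and $r$ and $n$ are set to zero outside $\DD'$. This is the model of \cite{PBC09} with zero-padding.

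The minimax risk over a class $\cK\subset\RR^\DD$ is
\[
\cR(\cK)=\inf_{\hs}\sup_{s\in\cK}\E\|\hs-s\|^2 .
\]
We consider three kinds of classes:
\begin{itemize}
\item $\cK_0(k)$, the images with at most $k$ nonzero pixels;
\item $\cK_p(R)=\{s:\|s\|_p\le R\}$, where $0<p<2$;
\item $\cK_\TV(R)=\{s:\TV(s)\le R\}$.
\end{itemize}
Here $\TV(s)=\|\partial_1s\|_1+\|\partial_2s\|_1$, and $\partial_i$ is the backward difference on $\ZZ^2$ along the $i$-th axis.

Throughout, $m=(2q+1)^2-1$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. A subscript $p$ or $h$ indicates a further dependence.

\subsection{Noise gain of a blur}
For a compact convex set $B\subset\RR^2$, symmetric about $0$ and with nonempty interior, let
\[
H_B(\omega)=\max_{\eta\in B}|H(\omega+\eta)| .
\]
For a real number $k\in[1,D]$, let $\cB_k$ be the set of centered ellipses, of any orientation, whose semi-axes $a,b$ belong to $[1/N,1]$ and satisfy $ab=1/k$. We define the \emph{noise gain}
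\begin{equation}
\Gamma(k)=k\,\sup_{B\in\cB_k}\int_\TT\frac{d\mu(\omega)}{H_B(\omega)^2}.
\label{eq:Gamma}
\end{equation}
An image supported on an elliptical patch of about $k$ pixels has a spectrum which is resolved only up to the dual ellipse $B$. Formula \eqref{eq:Gamma} adds up the noise amplification over the resolved frequencies, and selects the worst patch. We will use the following properties (see Appendix~\ref{a:basic}).

\begin{prop}\label{p:basic}
Let $\lambda\ge1$.
\begin{enumerate}
\item\label{i:doub} For every $B$, $H_{\lambda B}\le(C\lambda)^mH_B$.
\item\label{i:sub} For every $t>0$, $\mu\{|H|\le t\}\le Ct^{1/m}$.
\item\label{i:john} If $B$ has diameter at most $10$, has area at least $1/(\lambda k)$, and contains the centered disc of radius $1/(\lambda N)$, then $k\int H_B^{-2}d\mu\le C\lambda^{2m}\Gamma(k)$.
\item\label{i:reg} We have $\Gamma(k)\ge k$ and $\Gamma(1)\le C$. If $k\le k'\le D$, then $\Gamma(k)\le\Gamma(k')\le C(k'/k)^{2m+1}\Gamma(k)$.
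\end{enumerate}
\end{prop}

\subsection{Considered estimator}
Let $(\varphi_\ell)_{1\le\ell\le L}$ be the real unit vectors of $\ell^2(\ZZ^2)$ constructed in Section~\ref{se:family}, and let $\|e\|_*=\max_\ell|\langle e,\varphi_\ell\rangle|$. Set
\[
\tau=C_2\sqrt{\gamma\log D},\qquad
\widehat\tau=\max\Big\{\tau,\min_{u\in\RR^\DD}\|r-h*u\|_*\Big\},
\]
where $C_2$ is a sufficiently large constant depending on $q$. For a norm $F$ on $\RR^\DD$, the estimator is
\begin{equation}
\hs\in\operatorname{Argmin}\big\{F(u):u\in\RR^\DD,\ \|r-h*u\|_*\le\widehat\tau\big\}.
\label{eq:est}
\end{equation}
If there are several minimizers, we take the one of least Euclidean norm. When $F$ is $\|\cdot\|_1$ or $\TV$, both minimizations are linear programs. Neither $k$ nor $R$ enters the procedure.

\section{Analysis family and main inequality}\label{se:family}
\subsection{Partition of the frequency plane}
The construction is carried out for each $k$ that is either $D$ or a power of two smaller than $D$. Let
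\begin{equation}
\Lambda=C_1\log^4(2k),\qquad\rho=\frac1{\Lambda\min\{k,N\}},
\label{eq:rho}
\end{equation}
where the large constant $C_1$ is fixed in Appendix~\ref{a:key}.

\subsubsection{Shells}
Let $t_0$ be the largest number in $\{1/2,1/4,\ldots\}$ such that the \emph{core} $\{|H|\le t_0\}$ has $\mu$-measure at most $\rho^2$. The rest of $\TT$ is the union of the \emph{shells} $\{t<|H|\le2t\}$ for $t=t_0,2t_0,\ldots,1/2$. By Proposition~\ref{p:basic}\ref{i:sub}, there are at most $C\log(1/\rho)$ shells.

Up to a null set, each shell is a disjoint union of at most $C$ sets of the form
\begin{equation}
\{\omega:\ \omega_1\in I,\ 0<\omega_2-g(\omega_1)<\Delta(\omega_1)\}.
\label{eq:band}
\end{equation}
Here $I$ is an open interval, $g$ is of class $C^3$, $\Delta$ is positive and continuous, $g'$ and $g''$ have constant signs, and $\Delta$, $|g'|$, $|g''|$ are monotone.

This follows from the $C^3$ cell decomposition theorem \cite[Sec.~4]{DM96}: a set definable in an o-minimal structure is a finite disjoint union of cylindrical $C^3$ cells. The family of shells, with coordinates $(h,t,\omega_1,\omega_2)$, is definable in the structure $\RR_{\rm an}$. We decompose it, and refine the bases of the cells according to the signs of $\Delta'$, $g'$, $g''$ and $g'''$. The two-dimensional fibers over $(h,t)$ then have the form \eqref{eq:band}, and their number is bounded in terms of $q$.

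\subsubsection{Strips}
We cut each interval $I$ at the points where
\begin{itemize}
\item $\Delta$ crosses a level $2^j\rho$ with $j\ge0$;
\item $|g'|$ crosses a level $2^j$ with $1\le j\le\lceil\log_2(1/\rho)\rceil$;
\item $|g''|$ crosses a level $2^j\rho/40$ with $1\le j\le\lceil\log_2(40/\rho^3)\rceil$.
\end{itemize}
By monotonicity, this makes at most $C\log(1/\rho)$ cuts. The resulting sets of the form \eqref{eq:band} are called \emph{strips}. Their total number $J$ satisfies
\begin{equation}
J\le C\log^2(\Lambda k).
\label{eq:J}
\end{equation}

A strip is \emph{thin} if all its vertical sections, or all its horizontal sections, have length at most $2\pi\rho$. Otherwise it is \emph{thick}. On the base $I$ of a thick strip, there are numbers $\delta$, $\sigma\ge1$ and $\kappa$ such that
\begin{equation}
\begin{gathered}
\delta\le\Delta\le2\delta,\qquad|g'|\le2\sigma,\qquad|g''|\le2\kappa,\\
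|I|\ge\rho,\qquad\delta\ge\rho\sigma,\qquad\kappa|I|\le2\sigma,
\end{gathered}
\label{eq:thick}
\end{equation}
and either $|g''|\ge\kappa$ on $I$ or $\kappa=\rho/40$.

To see this, note that the strip is thin if $\Delta\le\rho$ or $|I|\le2\pi\rho$. The latter inequality holds if $|g'|\ge1/\rho$, because $g$ takes values in $[-\pi,\pi]$. It also holds if $|g'|\le2/\rho$ and $|g''|\ge\rho^{-2}$. In the remaining cases, the cuts provide dyadic values $\delta\ge\rho$, $\sigma$ and $\kappa$, with $|g'|\ge\sigma$ whenever $\sigma>1$. If $\delta<\rho\sigma$, then $\sigma>1$ and the horizontal sections have length at most $2\delta/\sigma<2\rho$, so the strip is thin. The last inequality in \eqref{eq:thick} is obtained by integrating $g''$, and is immediate when $\kappa=\rho/40$.

\subsubsection{Cells and vectors}
For a thick strip, let
\begin{equation}
\theta=\min\Big\{|I|,\ \max\big\{\sqrt{\delta/\kappa},\ \Lambda k\delta^2/\kappa\big\}\Big\}.
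\label{eq:theta}
\end{equation}
We divide $I$ into $\lceil|I|/\theta\rceil$ equal intervals. The parts of the strip lying above them are its \emph{cells}. From \eqref{eq:thick},
\begin{equation}
\frac{\delta}{\kappa|I|}\ge\frac\rho2,\qquad
\theta\ge\sqrt{\rho|I|/2}\ge\frac\rho2 .
\label{eq:low}
\end{equation}
Thus a strip has at most $C\rho^{-1/2}$ cells. If $\kappa=\rho/40$, then $\sqrt{\delta/\kappa}>2\pi$ and there is a single cell.

Let $\DD^+=\{0,\ldots,N\}^2$. For each cell $A$ and each $x\in\DD^+$, define
\begin{equation}
\psi_{A,x}(y)=\int_A\frac{e^{\imath\omega\cdot(x-y)}}{H(\omega)}\,d\mu(\omega),\qquad y\in\ZZ^2 .
\label{eq:psi}
\end{equation}
The family $(\varphi_\ell)$ consists of the nonzero real and imaginary parts of all these vectors, normalized, for all the above values of $k$. It is made of shifts of a set of filters, it depends only on $h$ and $N$, and $L\le CD^{5/4}(\log D)^C$.

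Write $(P_Av)(x)=\int_AV(\omega)e^{\imath\omega\cdot x}d\mu(\omega)$, which for a cell equals $\sum_y(h*v)(y)\psi_{A,x}(y)$. If the cell $A$ lies in the shell of level $t$, Plancherel's formula gives
\begin{equation}
|(P_Av)(x)|^2\le\frac{\mu(A)}{t^2}\,\|h*v\|_*^2,\qquad x\in\DD^+ .
\label{eq:test}
\end{equation}

\subsection{An uncertainty inequality}
The next result says that an image whose blurred version has small analysis coefficients cannot be both large and concentrated on few pixels (see Appendix~\ref{a:key}).

\begin{prop}\label{p:key}
Let $k\in\{1,\ldots,D\}$. For every $v\in\RR^{\DD^+}$ and every set $T\subset\DD^+$ of at most $k$ pixels,
\begin{equation}
\|v_T\|\le\tfrac14\|v\|+\Psi(k)\,\|h*v\|_*,
\label{eq:key}
\end{equation}
where $\Psi(k)^2=C(\log2k)^{8m+4}\,\Gamma(k)$.
\end{prop}
The set $T$ is arbitrary, whereas $\Gamma(k)$ involves only ellipses.

\section{Minimax risk}\label{se:risk}
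\subsection{Case of sparse images}
Let $\varepsilon_k(s)=\min_{u\in\cK_0(k)}\|s-u\|_1$. Our main result is the following.

\begin{thm}\label{t:main}
Under Assumption~\ref{as:h}, for every $k\in\{1,\ldots,D\}$,
\begin{equation}
c\,\gamma\,\Gamma(k)\le\cR\big(\cK_0(k)\big)\le C\gamma\,\Gamma(k)(\log2k)^{C}\log D .
\label{eq:main}
\end{equation}
The lower bound already holds for images supported in one known set of at most $k$ pixels, formed by the grid points of an ellipse. The upper bound is attained for all $k$ at once by \eqref{eq:est} with $F=\|\cdot\|_1$. More precisely, for every $s\in\RR^\DD$ and every $k$,
\begin{equation}
\E\|\hs-s\|^2\le\frac{8\,\varepsilon_k(s)^2}{k}+C\gamma\,\Gamma(k)(\log2k)^{C}\log D .
\label{eq:oracle}
\end{equation}
\end{thm}
\begin{proof}
The lower bound is proved in Appendix~\ref{a:lower}. For the upper bound, let $v=\hs-s$. Since $\widehat\tau\le\max\{\tau,\|n\|_*\}$, we always have $\|h*v\|_*\le2\max\{\tau,\|n\|_*\}$. Applying \eqref{eq:key} with $T=\DD$ gives
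\begin{equation}
\|v\|\le3\Psi(D)\max\{\tau,\|n\|_*\}.
\label{eq:crude}
\end{equation}
Each $\langle n,\varphi_\ell\rangle$ is centered Gaussian with variance at most $\gamma$, so
\[
\E\big[\|n\|_*^2\,1_{\{\|n\|_*>\tau\}}\big]\le CL\gamma\,e^{-\tau^2/(4\gamma)} .
\]
By Proposition~\ref{p:basic}\ref{i:reg}, $L\Psi(D)^2\le D^C$. If $C_2$ is large enough, the event $\{\|n\|_*>\tau\}$ therefore contributes at most $\gamma\le\gamma\Gamma(k)$ to the risk.

Assume now that $\|n\|_*\le\tau$. Then $s$ is feasible in \eqref{eq:est}, hence
\begin{equation}
F(\hs)\le F(s),\qquad\|h*v\|_*\le2\tau .
\label{eq:good}
\end{equation}
Let $T_0$ and $T$ carry the $k$ largest entries, in magnitude, of $s$ and of $v$. From $\|\hs\|_1\le\|s\|_1$, we get
\[
\|v\|_1\le2\|v_{T_0}\|_1+2\varepsilon_k(s)\le2\sqrt k\,\|v_T\|+2\varepsilon_k(s).
\]
Moreover, $\|v_{T^c}\|^2\le\|v_T\|_1\|v_{T^c}\|_1/k\le\|v\|_1^2/(4k)$. Thus $\|v\|\le2\|v_T\|+\varepsilon_k(s)/\sqrt k$, and \eqref{eq:key} yields
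\[
\|v\|\le2\varepsilon_k(s)/\sqrt k+8\Psi(k)\tau .
\]
This proves \eqref{eq:oracle}.
\end{proof}

\begin{rem}
Up to logarithmic factors, knowing the support does not reduce the worst-case risk, and no support is harder than an ellipse. The constants are uniform over all kernels of a given size. The theorem therefore also covers responses with multiple zeros, singular zero sets, or small nonzero minima.
\end{rem}

\subsection{Case of $\ell^p$ and total variation balls}
For $0<p<2$, define
\[
\mathcal E_p(R)=\max_{k\in\{1,\ldots,D\}}\min\big\{R^2k^{1-2/p},\ \gamma\Gamma(k)\big\}.
\]

\begin{thm}\label{t:balls}
Suppose that Assumption~\ref{as:h} holds and that $R^2\ge\gamma$.
\begin{enumerate}
\item For every $p\in(0,2)$,
\[
c_p\,\mathcal E_p(R)\le\cR\big(\cK_p(R)\big)\le C_p(\log D)^C\mathcal E_p(R).
\]
The upper bound is attained by \eqref{eq:est} with $F=\|\cdot\|_{\max\{p,1\}}$.
\item If $H(0)\ne0$, then
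\[
c\,\mathcal E_1(R)\le\cR\big(\cK_\TV(R)\big)\le C_h(\log D)^C\mathcal E_1(R).
\]
The upper bound is attained by \eqref{eq:est} with $F=\TV$, after the analysis family has been enlarged by a constant factor.
\end{enumerate}
\end{thm}
The lower bounds are proved in Appendix~\ref{a:lower} and the upper bounds in Appendix~\ref{a:balls}.

\begin{rem}
When $H(0)\neq0$, any class lying between $\cK_1(cR)$ and $\cK_\TV(CR)$ has the same risk up to logarithmic factors. An example, for $N$ a power of two, is the ball of radius $R$ for the $\ell^1$ norm of the orthonormal Haar coefficients over all resolution levels. Indeed, every Haar atom has bounded total variation, and the Haar coefficients of a unit impulse have bounded $\ell^1$ norm.
\end{rem}

\section{Case study}\label{se:case}
\subsection{Explicit exponents}
Formula \eqref{eq:Gamma} can be evaluated by elementary geometry (see Appendix~\ref{a:exp}). The symbol $\asymp$ denotes equality up to factors depending on $h$.

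\begin{prop}\label{p:exp}
\begin{enumerate}
\item If $H$ has no zero, then $\Gamma(k)\asymp k$.
\item For the uniform blur on $\{-q,\ldots,q\}^2$, $\Gamma(k)\asymp k^2$.
\item\label{i:curve} Let $h$ be even, so that $H$ is real. Suppose that $Z=\{H=0\}$ is nonempty and that $\nabla H\ne0$ on $Z$. Let $\nu\in\{2,3,\ldots,\infty\}$ be the highest order of vanishing of $t\mapsto H(z+te)$ at $t=0$, over all $z\in Z$ and all unit vectors $e$. Then, for $1\le k\le N$,
\[
\Gamma(k)\asymp k^\alpha,\qquad\alpha=\max\Big\{\frac32,\ \frac{2\nu}{\nu+1}\Big\},
\]
where $\alpha=2$ if $\nu=\infty$.
\end{enumerate}
\end{prop}

If $\Gamma(k)\asymp k^\alpha$ for $k\le N$, and $\gamma\le R^2\le\gamma D$, then
\[
\mathcal E_1(R)\asymp R^2(\gamma/R^2)^{1/(1+\alpha)} .
\]
The resulting rates are collected in Table~\ref{tab:rates}.

\begin{table}[t]
\caption{Minimax risks up to logarithmic factors, for $k\le N$ and $\gamma\le R^2\le\gamma D$ (with $H(0)\neq0$ for total variation).\label{tab:rates}}
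\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Zeros of $H$ & $\cK_0(k)$ & $\cK_1(R)$, $\cK_\TV(R)$\\ \hline
none & $\gamma k$ & $R^2(\gamma/R^2)^{1/2}$\\ \hline
simple, $\nu\le3$ & $\gamma k^{3/2}$ & $R^2(\gamma/R^2)^{2/5}$\\ \hline
simple, $\nu\ge3$ & $\gamma k^{2\nu/(\nu+1)}$ & $R^2(\gamma/R^2)^{\frac{\nu+1}{3\nu+1}}$\\ \hline
uniform blur & $\gamma k^2$ & $R^2(\gamma/R^2)^{1/3}$\\ \hline
\end{tabular}
\end{table}

\begin{rem}\label{re:ex}
\begin{enumerate}
\item The condition $\nu\le3$ means that the zero curves have at most ordinary inflection points. The worst patch may then be taken to be a disc. For $\nu>3$, it is an elongated ellipse normal to the flattest part of $Z$.
\item The smallest digital defocus blur averages a pixel and its four neighbours:
\[
H(\omega)=(1+2\cos\omega_1+2\cos\omega_2)/5 .
\]
Its critical values are $1$, $1/5$ and $-3/5$, so its zeros are simple. With $c_i=\cos\omega_i$, its second derivative along a tangent to $Z$ is a nonzero multiple of $(c_1+c_2)(1-c_1c_2)$. This does not vanish, because $c_1+c_2=-1/2$ on $Z$. Hence $\nu=2$, and sparse images can be restored polynomially better than under the $3\times3$ uniform blur.
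\item For this blur and $k\le N$, the wave packets of Appendix~\ref{a:onepass} give $k$-sparse images with $\|h*s\|\le Ck^{-2/3}\|s\|$. A bound of the usual form, namely $\gamma k\log D$ divided by the square of a restricted singular value, is therefore at least of order $\gamma k^{7/3}$. The true order is $\gamma k^{3/2}$.
\end{enumerate}
\end{rem}

\subsection{Limits of one-pass shrinkage}
The general estimator considered in \cite{PBC09} has the form
\begin{equation}
\hs=\sum_j\Theta_j\big(\langle r,\phi_j\rangle\big)\,\widetilde\phi_j ,
\label{eq:onepass}
\end{equation}
with analysis vectors $\phi_j$, scalar functions $\Theta_j$ and synthesis vectors $\widetilde\phi_j$. If at most $M$ synthesis vectors are nonzero at each pixel, then each $\hs(x)$ depends on at most $M$ linear forms of $r$. For compactly supported wavelets, $M$ is bounded when the number of levels is fixed, and $M=O(\log D)$ for a decimated basis with all levels. Such estimators obey the following bound (see Appendix~\ref{a:onepass}).

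\begin{prop}\label{p:onepass}
Suppose that $H$ vanishes on a regular $C^2$ arc. Let $\hs$ be an estimator such that, for every $x\in\DD$, $\hs(x)$ is a function of at most $M$ fixed linear forms of $r$, which may depend on $x$. If $1\le MR^2/\gamma\le N^4$, then
\[
\sup_{s\in\cK_1(R)}\E\|\hs-s\|^2\ge c_hR^2\Big(\frac{\gamma}{MR^2}\Big)^{3/8}.
\]
\end{prop}

Since $3/8<2/5$, these estimators miss the minimax rate by a power of $R^2/\gamma$ in case \ref{i:curve} of Proposition~\ref{p:exp} with $\nu\le3$. No choice of prefilter or of functions $\Theta_j$ removes the gap. The proposition concerns \eqref{eq:onepass} with parameters fixed in advance, possibly using $R$. It does not cover weights fitted on the whole observation, or an additional Fourier projection after synthesis.

\section{Conclusions}\label{se:concl}
For every finite blur, the minimax error of sparse image restoration is given, up to logarithmic factors, by the noise gain \eqref{eq:Gamma}, and a linear program attains it without knowing the sparsity. The error depends on the shape of the zero set of the response as well as on the order of the zeros. Curvature makes restoration easier, and one pass of wavelet shrinkage does not take full advantage of it.

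The powers of the logarithms have not been optimized, and they grow with the size of the kernel. The practical performance of \eqref{eq:est} has not been tested. The bilinear estimate used in Appendix~\ref{a:key} gives the sharp order only in the plane, so the corresponding problem for volumetric data remains open.

\begin{appendices}
\section{Proof of Proposition \ref{p:basic}}\label{a:basic}
We use the Tur\'an--Nazarov inequality \cite{Naz93}. Let $P(t)=\sum_{j=0}^mc_je^{\imath\lambda_jt}$ with real $\lambda_j$, let $I$ be an interval, and let $E\subset I$ have positive measure. Then
\[
\sup_I|P|\le\big(C_0|I|/|E|\big)^m\sup_E|P|,
\]
where $C_0$ is an absolute constant. The restriction of $H$ to any line is such a sum. Applying the inequality on each line through $\omega$ gives \ref{i:doub}.

Let $|H(\omega_0)|=1$. On each segment of length $9$ centered at $\omega_0$, the set $\{|H|\le t\}$ has length at most $Ct^{1/m}$. These segments cover a period of $H$, so integration in polar coordinates gives \ref{i:sub}.

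For \ref{i:john}, John's theorem provides a centered ellipse $E$ with $E\subset B\subset\sqrt2E$. Its semi-axes satisfy $b\le a\le5$, $\sqrt2\,b\ge1/(\lambda N)$ and $2\pi ab\ge1/(\lambda k)$. Replace them by $\min\{1,32\lambda a\}$ and $\min\{1,32\lambda b\}$. The new semi-axes lie in $[1/N,1]$, and their product is at least $1/k$. Since $k\le N^2$, they can be reduced to obtain an ellipse $E'\in\cB_k$. We have $E'\subset32\lambda B$, so $H_{E'}\le(C\lambda)^mH_B$ by \ref{i:doub}. This proves \ref{i:john}.

For \ref{i:reg}, $\Gamma(k)\ge k$ because $|H|\le1$. The only element of $\cB_1$ is the unit disc $B$, and $H_{5B}=1$, so $\Gamma(1)\le C$ by \ref{i:doub}. Every ellipse of $\cB_k$ contains one of $\cB_{k'}$, which gives monotonicity. The last inequality is \ref{i:john} applied to the elements of $\cB_{k'}$, with $\lambda=k'/k$.

\section{Proof of Proposition \ref{p:key}}\label{a:key}
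By Proposition~\ref{p:basic}\ref{i:reg}, we may round $k$ up to one of the values used in Section~\ref{se:family}. The image $v$ is the sum of its projections onto the core and onto the $J$ strips. We bound each projection on $T$. For any frequency set $A$, the Cauchy--Schwarz inequality gives
\begin{equation}
|(P_Av)(x)|^2\le\mu(A)\,\|P_Av\|^2 .
\label{eq:cs}
\end{equation}

\subsubsection*{Core and thin strips}
If $A$ is the core, \eqref{eq:cs} gives $\|(P_Av)_T\|^2\le k\rho^2\|v\|^2\le\Lambda^{-2}\|v\|^2$.

If $A$ is a thin strip, then $\mu(A)\le C\rho$, so $\|(P_Av)_T\|^2\le Ck\rho\|v\|^2$. Also, in each variable, $V$ is a trigonometric polynomial with at most $N+1$ terms. The maximum of $|V|^2$ in that variable is thus at most $N+1$ times its mean. Integrating along the short sections of $A$ gives $\|P_Av\|^2\le CN\rho\|v\|^2$. By \eqref{eq:rho}, the core and every thin strip therefore satisfy
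\begin{equation}
\|(P_Av)_T\|\le C\Lambda^{-1/2}\|v\| .
\label{eq:thin}
\end{equation}

\subsubsection*{Reduction of a thick strip to one cell}
Consider a thick strip in the shell of level $t$, with consecutive cells $A_1,A_2,\ldots$ Let $f_i=P_{A_i}v$ and $f=\sum_if_i$. We claim that
\begin{equation}
\|f_T\|^2\le9k\max_{i,\,x\in T}|f_i(x)|^2+C\Lambda^{-1/2}\|f\|^2 .
\label{eq:narrow}
\end{equation}
This is clear if there is one cell. Otherwise $\theta<|I|$, so that $|g''|\ge\kappa$ on $I$ and, by \eqref{eq:theta},
\begin{equation}
k\delta^2/(\kappa\theta)\le1/\Lambda .
\label{eq:eta}
\end{equation}

Let $U$ and $U'$ be two unions of consecutive cells whose bases are at distance at least $d>0$. Write $f_U=P_Uv$. Fix $\xi\in\RR^2$, and suppose that $\omega\in U$ and $\xi-\omega\in U'$. Then
\[
\xi_2-4\delta<g(\omega_1)+g(\xi_1-\omega_1)<\xi_2 .
\]
On the interval of admissible values of $\omega_1$, the middle term has derivative $g'(\omega_1)-g'(\xi_1-\omega_1)$, whose magnitude is at least $\kappa d$. Hence $\omega_1$ lies in a set of length at most $4\delta/(\kappa d)$, and $U\cap(\xi-U')$ has area at most $8\delta^2/(\kappa d)$. Working modulo $2\pi\ZZ^2$ multiplies this bound by at most $9$. The transform of the product $f_Uf_{U'}$ is a convolution, so the Cauchy--Schwarz inequality and Plancherel's formula give
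\begin{equation}
\|f_Uf_{U'}\|^2\le\frac{C\delta^2}{\kappa d}\,\|f_U\|^2\|f_{U'}\|^2 .
\label{eq:bil}
\end{equation}

For $j\ge0$, group the cells into dyadic blocks of $2^j$ consecutive cells. For blocks of level $j$, write $U\sim U'$ if they are neither equal nor adjacent, while their parents are adjacent. Each block has at most three such partners, at distance at least $2^j\theta/2$. Each pair $(i,i')$ with $|i-i'|\ge2$ belongs to exactly one pair $U\sim U'$. Consequently,
\[
f^2=\sum_{|i-i'|\le1}f_if_{i'}+\sum_{j\ge0}\ \sum_{U\sim U'}f_Uf_{U'} .
\]
We have $\sum_{x\in T}|f_Uf_{U'}|(x)\le\sqrt k\,\|f_Uf_{U'}\|$. At each level, orthogonality gives $\sum_{U\sim U'}\|f_U\|\|f_{U'}\|\le3\|f\|^2$. Using \eqref{eq:bil} and \eqref{eq:eta}, and summing the geometric series in $j$, we obtain
\begin{equation}
\|f_T\|^2\le3\sum_{x\in T}Q(x)+C\Lambda^{-1/2}\|f\|^2,
\label{eq:sq}
\end{equation}
where $Q=\sum_i|f_i|^2$.

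Let $Q_2=\sum_{|i-i'|\ge2}|f_if_{i'}|^2$. Pointwise, $Q^2\le3Q\max_i|f_i|^2+Q_2$, which implies
\[
Q\le3\max_i|f_i|^2+Q_2^{1/2} .
\]
By \eqref{eq:bil} with $d=\theta/2$, and by \eqref{eq:eta},
\[
\sum_{x\in T}Q_2(x)^{1/2}\le\Big(k\sum_{x\in\ZZ^2}Q_2(x)\Big)^{1/2}\le C\Lambda^{-1/2}\|f\|^2 .
\]
Together with \eqref{eq:sq}, this proves \eqref{eq:narrow}.

\subsubsection*{Contribution of one cell}
Each cell has area at most $2\theta\delta$. If $\theta\delta\le1/(\Lambda k)$, then \eqref{eq:cs} shows that the first term on the right of \eqref{eq:narrow} is at most $C\Lambda^{-1}\|f\|^2$.

Suppose instead that $\theta\delta>1/(\Lambda k)$, and set $u=\min\{\theta,\delta/(\kappa\theta)\}$. Then
\begin{equation}
u\ge\rho/2,\qquad u\delta\ge1/(\Lambda k).
\label{eq:u}
\end{equation}
The first inequality follows from \eqref{eq:low}. For the second, \eqref{eq:theta} leaves two cases. Either $\theta\le\sqrt{\delta/\kappa}$, and then $u=\theta$. Or $\theta\le\Lambda k\delta^2/\kappa$, and then $\delta^2/(\kappa\theta)\ge1/(\Lambda k)$.

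Let $\zeta$ be the midpoint of $I$, and define
\begin{align*}
B&=\{\eta:\ |\eta_1|\le u/16,\ |\eta_2-g'(\zeta)\eta_1|\le\delta/8\},\\
\Omega&=\{\omega:\ |\omega_1-\zeta|\le\theta/4,\ |\omega_2-g(\omega_1)-\delta/2|\le\delta/8\}.
\end{align*}
If $\omega\in\Omega$ and $\eta\in B$, then $|\omega_1+\eta_1-\zeta|<\theta/2$, so
\[
|g(\omega_1+\eta_1)-g(\omega_1)-g'(\zeta)\eta_1|\le\kappa\theta u/16\le\delta/16 .
\]
It follows that $\omega_2+\eta_2-g(\omega_1+\eta_1)\in[3\delta/16,13\delta/16]$. Thus $\omega+B$ is contained in the strip, and $H_B\le2t$ on $\Omega$. The area of $\Omega$ is $\theta\delta/8$.

The parallelogram $B$ has diameter less than $10$, since one of its translates lies in $\TT$. By \eqref{eq:u}, its area is at least $1/(32\Lambda k)$. By \eqref{eq:u} and \eqref{eq:thick}, it contains the centered disc of radius $\rho/32\ge1/(32\Lambda N)$. Proposition~\ref{p:basic}\ref{i:john} with $\lambda=32\Lambda$ now gives
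\[
\frac{k\,\theta\delta}{t^2}\le Ck\int H_B^{-2}\,d\mu\le C\Lambda^{2m}\Gamma(k).
\]
By \eqref{eq:test}, the first term on the right of \eqref{eq:narrow} is then at most $C\Lambda^{2m}\Gamma(k)\|h*v\|_*^2$.

In both cases, the thick strip satisfies
\begin{equation}
\|f_T\|\le C\Lambda^{-1/4}\|f\|+C\Lambda^m\Gamma(k)^{1/2}\|h*v\|_* .
\label{eq:thickb}
\end{equation}

\subsubsection*{Summation}
The projections onto different strips are orthogonal, so their norms add up to at most $\sqrt J\|v\|$. Summing \eqref{eq:thin} and \eqref{eq:thickb} yields
\begin{multline*}
\|v_T\|\le C\big((J+1)\Lambda^{-1/2}+J^{1/2}\Lambda^{-1/4}\big)\|v\|\\
+CJ\Lambda^m\Gamma(k)^{1/2}\|h*v\|_* .
\end{multline*}
By \eqref{eq:rho} and \eqref{eq:J}, $(J+1)^2/\Lambda\le C(1+\log C_1)^4/C_1$, where $C$ does not depend on $C_1$. We fix $C_1$ so large that the coefficient of $\|v\|$ is at most $1/4$. Then $J\Lambda^m\le C(\log2k)^{4m+2}$, and \eqref{eq:key} follows.

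\section{Lower bounds in Theorems \ref{t:main} and \ref{t:balls}}\label{a:lower}
\subsubsection*{Windows}
Fix a smooth even function $W\colon\RR^2\to[0,1]$, equal to $1$ for $|y|\le1/16$ and to $0$ for $|y|\ge1/8$. Write $W(y)=\int K(\eta)e^{\imath\eta\cdot y}d\eta$, where $K$ is a Schwartz function. An ellipse $B\in\cB_k$ is the image of the unit disc under a positive definite matrix $\bB$, and we set
\begin{equation}
w(x)=W(\bB x)=\int K(\eta)\,e^{\imath(\bB\eta)\cdot x}\,d\eta,\qquad x\in\ZZ^2 .
\label{eq:w}
\end{equation}
The support of $w$ lies in an ellipse with semi-axes $L_1/8\ge L_2/8$, where $1\le L_i\le N$ and $L_1L_2=k$.

This ellipse contains at most $k$ grid points. Indeed, it contains only the origin if $L_1<8$. Otherwise it contains at most $(L_1/4+\sqrt2)(L_2/4+\sqrt2)\le L_1L_2$ points. On the other hand, a centered ellipse contains at least a quarter as many grid points as its area, by Blichfeldt's principle. Hence
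\begin{equation}
ck\le\|w\|^2\le k .
\label{eq:wnorm}
\end{equation}
After a shift to the center of the grid, $w$ is supported in $\DD$.

\subsubsection*{A Gaussian prior}
Let $G$ be the convolution operator with frequency response $1/H_B$. This response is bounded, real and even. Let $z$ be a standard white noise on $\ZZ^2$ and let $\beta\in(0,1]$. We take the prior
\[
s=Uz,\qquad U=\beta\sqrt\gamma\,wG,
\]
where $w$ acts by multiplication. With $I_B=\int H_B^{-2}d\mu$, the pixel $s(x)$ has variance $\gamma\beta^2I_B\,w(x)^2$.

Let $\mathsf H$ denote convolution with $h$. By \eqref{eq:w}, $w$ is a superposition of modulations. Proposition~\ref{p:basic}\ref{i:doub} therefore gives
\[
\|\mathsf HwG\|_{\rm op}\le\int|K(\eta)|\,\sup_\omega\frac{|H(\omega+\bB\eta)|}{H_B(\omega)}\,d\eta\le C .
\]
The posterior covariance of $s$ is
\[
\Sigma=U\big(\mathrm{Id}+\gamma^{-1}U^\top\mathsf H^\top\mathsf HU\big)^{-1}U^\top\succeq c\,UU^\top .
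\]
By \eqref{eq:wnorm},
\begin{equation}
\operatorname{tr}\Sigma\ge c\,\gamma\beta^2kI_B .
\label{eq:tr}
\end{equation}
The prior is carried by the images supported in the support of $w$, and its Bayes risk is $\operatorname{tr}\Sigma$. Taking $\beta=1$ and the supremum over $B$ proves the lower bound in Theorem~\ref{t:main}.

\subsubsection*{Balls}
We have $\E\|s\|_p^p\le k(\gamma\beta^2I_B)^{p/2}$. Choose
\[
\beta^2=\min\big\{1,\ R^2(24k)^{-2/p}/(\gamma I_B)\big\}.
\]
By Markov's inequality, $s\notin\cK_p(R)$ with probability at most $1/24$.

Let $\zeta\sim\mathcal N(0,\Sigma)$, so that $\E\|\zeta\|^4\le3(\operatorname{tr}\Sigma)^2$. Anderson's inequality, applied conditionally on $r$, and the Paley--Zygmund inequality show that every estimator satisfies
\[
\mathsf P\big(\|\hs-s\|^2\ge\tfrac12\operatorname{tr}\Sigma\big)\ge\mathsf P\big(\|\zeta\|^2\ge\tfrac12\operatorname{tr}\Sigma\big)\ge\tfrac1{12}.
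\]
Thus $\cR(\cK_p(R))\ge\operatorname{tr}\Sigma/48$. By \eqref{eq:tr}, this is at least $c_p\min\{R^2k^{1-2/p},\gamma kI_B\}$. We take the supremum over $B$ and $k$. The bound for total variation follows from $\cK_1(R/4)\subset\cK_\TV(R)$.

\section{Upper bounds in Theorem \ref{t:balls}}\label{a:balls}
As in the proof of Theorem~\ref{t:main}, the event $\{\|n\|_*>\tau\}$ contributes at most $\gamma\le\mathcal E_p(R)$ to the risk. We may therefore assume \eqref{eq:good}. We first show that $v=\hs-s$ satisfies, for every $k$,
\begin{equation}
\|v\|^2\le C'\big(R^2k^{1-2/p}+(\log D)^C\gamma\Gamma(k)\big),
\label{eq:trade}
\end{equation}
where $C'=C_p$ for $\ell^p$ balls, and $C'=C_h$, $p=1$ for total variation.

\subsubsection*{$\ell^p$ balls}
For $p\le1$, we have $\varepsilon_k(s)\le Rk^{1-1/p}$, and the proof of \eqref{eq:oracle} applies. For $p>1$, \eqref{eq:good} gives $\|v\|_p\le2R$. If $T$ carries the $k$ largest entries of $v$, then $\|v_{T^c}\|\le2Rk^{1/2-1/p}$. Now \eqref{eq:key} gives \eqref{eq:trade}.

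\subsubsection*{Total variation}
Choose $\varrho\in(0,1)$ such that $|H|\ge|H(0)|/2$ for $|\omega|\le\varrho$. Split $\TT$ into $\Omega_0=\{|\omega|\le1/N\}$, $\Omega_1=\{1/N<|\omega|\le\varrho\}$ and the remainder $\Omega_2$. Let $d_i(\omega)=1-e^{-\imath\omega_i}$. For $i\in\{1,2\}$ and $x\in\DD^+$, define
\[
\chi_{i,x}(y)=\int_{\Omega_1}\frac{d_i(\omega)\,e^{\imath\omega\cdot(x-y)}}{(|d_1(\omega)|^2+|d_2(\omega)|^2)H(\omega)}\,d\mu(\omega).
\]
These vectors are real, and $\|\chi_{i,x}\|^2\le C_h\log D$. We add to the analysis family the normalized versions of the nonzero vectors $\chi_{i,x}$ and $\partial_i^\top\varphi_\ell$. Proposition~\ref{p:key} remains valid for the larger family.

By \eqref{eq:good}, $\TV(v)\le2R$. The image $\partial_iv$ is supported in $\DD^+$, and the coefficients of $h*\partial_iv$ in the original family are at most $4\tau$ in magnitude. Applying \eqref{eq:key}, for the original family, to the $k$ largest entries of $\partial_iv$ gives
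\[
\|\partial_iv\|\le C\big(R/\sqrt k+\Psi(k)\tau\big).
\]
The three frequency regions are now bounded as follows (the second bound is in the spirit of \cite{HR16}):
\begin{align*}
\|P_{\Omega_0}v\|^2&\le\mu(\Omega_0)D\|v\|^2=\|v\|^2/(4\pi),\\
\|P_{\Omega_1}v\|^2&=\sum_{i,x}(\partial_iv)(x)\,\langle h*v,\chi_{i,x}\rangle\le C_hR\tau\sqrt{\log D},\\
\|P_{\Omega_2}v\|^2&\le C_h\big(\|\partial_1v\|^2+\|\partial_2v\|^2\big).
\end{align*}
Since $R\tau\sqrt{\log D}\le R^2/k+k\tau^2\log D$ and $k\le\Gamma(k)$, we obtain \eqref{eq:trade}.

\subsubsection*{Choice of $k$}
Let $k$ be the largest integer in $[1,D]$ such that $\gamma\Gamma(k)\le\Gamma(1)R^2k^{1-2/p}$. It exists because $R^2\ge\gamma$, and it satisfies $\mathcal E_p(R)\ge c\gamma\Gamma(k)$. If $k=D$, the result follows from \eqref{eq:crude}. Otherwise,
\[
R^2(k+1)^{1-2/p}\le\gamma\Gamma(k+1)\le C\gamma\Gamma(k),
\]
and the result follows from \eqref{eq:trade} at $k+1$.

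\section{Proof of Proposition \ref{p:exp}}\label{a:exp}
All constants in this appendix may depend on $h$. Part (i) is immediate. Below, $B\in\cB_k$ has semi-axes $a\ge b$.

\subsubsection*{Uniform blur}
We have $|H(\omega)|\asymp\Delta_0(\omega_1)\Delta_0(\omega_2)$, where $\Delta_0$ is the distance to the zero set of the one-dimensional response. This set is periodic, with $2q$ points per period. Let $p_1$ and $p_2$ be the half-widths of $B$ along the two axes, so that $p_1p_2\ge ab$.

If $\eta$ is uniform on $B$, then $\eta_i\in[-p_i,p_i]$ has density at most $1/p_i$. For $c$ small enough, the inequality
\[
\Delta_0(\omega_i+\eta_i)\ge c\big(\Delta_0(\omega_i)+p_i\big)
\]
therefore holds with probability greater than $1/2$. It holds for both values of $i$ at some point of $B$, so $H_B(\omega)\ge c\prod_i(\Delta_0(\omega_i)+p_i)$. This gives $\int H_B^{-2}d\mu\le C/(p_1p_2)\le Ck$.

Conversely, let $B$ be the disc of radius $k^{-1/2}$. Within distance $k^{-1/2}$ of a crossing of two zero lines, $H_B\le C/k$. Hence $\int H_B^{-2}d\mu\ge ck$.

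\subsubsection*{Simple zeros, upper bound}
The set $Z$ is a compact smooth curve on the torus. Let $z$ be a point of $Z$ nearest to $\omega$. Since $|H(\omega)|\asymp|\omega-z|$ and $H_B$ is Lipschitz, $H_B(\omega)\ge c(|\omega-z|+H_B(z))$. Integrating in a tubular neighbourhood of $Z$ gives
\begin{equation}
\int H_B^{-2}d\mu\le C+C\int_Z\frac{dz}{H_B(z)},
\label{eq:tube}
\end{equation}
where $dz$ is arc length. Let $\mathbf n(z)$ be the unit normal. Moving along it shows that $H_B(z)\ge cb\ge c/k$. This settles the case $\nu=\infty$.

Suppose that $\nu<\infty$. Let $\bar\nu=\max\{\nu,3\}$, and let $e$ be the direction of the long axis of $B$. By compactness, $\sum_{j=1}^{\bar\nu}|\partial_e^jH(z)|\ge c$, uniformly in $z$ and $e$. Apply Taylor's formula of order $\bar\nu$ to $H(z+te)$ for $|t|\le c'a$, with $c'$ small, and use the equivalence of norms on polynomials of degree at most $\bar\nu$. Combined with the previous bound, this gives
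\[
H_B(z)\ge c\big(y+a|\mathbf n(z)\cdot e|\big),\qquad y=b+a^{\bar\nu}.
\]

The order of contact of $Z$ with any line is at most $\bar\nu$. Hence, at each point of $Z$ and for each $e$, some arc length derivative of $\mathbf n\cdot e$ of order between $0$ and $\bar\nu-1$ is nonzero. By compactness and van der Corput's sublevel estimate, the set $\{|\mathbf n\cdot e|\le\epsilon\}$ has length at most $C\epsilon^{1/(\bar\nu-1)}$. Since $1/(\bar\nu-1)<1$, a dyadic summation yields
\[
\int_Z\frac{dz}{H_B(z)}\le\frac Cy\Big(\frac ya\Big)^{\frac1{\bar\nu-1}}=C\big(a\,y^{\bar\nu-2}\big)^{-\frac1{\bar\nu-1}} .
\]
Let $\vartheta=(\bar\nu-1)^2/((\bar\nu-2)(\bar\nu+1))$, which belongs to $(0,1]$ because $\bar\nu\ge3$. From $y\ge b^\vartheta a^{\bar\nu(1-\vartheta)}$, we get
\[
a\,y^{\bar\nu-2}\ge(ab)^{(\bar\nu-1)^2/(\bar\nu+1)} .
\]
The right-hand side of \eqref{eq:tube} is thus at most $Ck^{(\bar\nu-1)/(\bar\nu+1)}$. This gives $\Gamma(k)\le Ck^{2\bar\nu/(\bar\nu+1)}=Ck^\alpha$.

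\subsubsection*{Simple zeros, lower bound}
If $B$ is the disc of radius $k^{-1/2}$, then $H_B\le Ck^{-1/2}$ on a set of area at least $ck^{-1/2}$ around $Z$. Hence $\Gamma(k)\ge ck^{3/2}$.

Next, let $(z,e)$ realize the order $\nu$. Take the long axis of $B$ along $e$, with $a=k^{-1/(\nu+1)}$ and $b=k^{-\nu/(\nu+1)}$. If $\nu=\infty$, then $H$ vanishes on the line $z+\RR e$, and we take $a=1$, $b=1/k$. This ellipse belongs to $\cB_k$ because $k\le N$. We have $|H|\le Cb$ on $z+2B$, so $H_B\le Cb$ on $z+B$. Therefore $\Gamma(k)\ge ck\,ab/b^2=cb^{-2}$, as required.

\section{Proof of Proposition \ref{p:onepass}}\label{a:onepass}
All constants in this appendix may depend on $h$. Let $\lambda=(MR^2/\gamma)^{1/4}\in[1,N]$ and $k=\lambda^{3/2}$.

\subsubsection*{Wave packets}
Choose points $\omega^{(1)},\ldots,\omega^{(J')}$ in a fixed interior part of the arc, with $J'\ge c\sqrt\lambda$ and mutual distances at least $c\lambda^{-1/2}$ modulo $2\pi\ZZ^2$. Let $B_j\in\cB_k$ have semi-axis $\lambda^{-1/2}$ along the tangent at $\omega^{(j)}$, and semi-axis $\lambda^{-1}$ along the normal. Since $H$ is Lipschitz and vanishes on the arc, $H_{B_j}(\omega^{(j)})\le C/\lambda$.

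Let $\bB_j$ and $w_j$ be associated with $B_j$ as in \eqref{eq:w}. Define packets of Knapp type by
\[
\pi_{j,y}(x)=w_j(x-y)\,e^{\imath\omega^{(j)}\cdot x}.
\]
Here $y$ ranges over the pixels at distance at least $N/8$ from the border of $\DD$, of which there are at least $D/4$.

The modulus $u_j$ of the Fourier transform of $h*\pi_{j,y}$ does not depend on $y$. By \eqref{eq:w}, the decay of $K$ and Proposition~\ref{p:basic}\ref{i:doub},
\[
u_j(\omega)\le\frac{Ck}\lambda\sum_{\xi\in2\pi\ZZ^2}\big(1+|\bB_j^{-1}(\omega+\xi-\omega^{(j)})|\big)^{-3}.
\]
Hence $\int u_j\,d\mu\le C/\lambda$. Since $|\bB_j^{-1}\eta|\ge\sqrt\lambda\,|\eta|$ and the points $\omega^{(j)}$ are separated, we also have $\sum_ju_j\le Ck/\lambda$. For a unit vector $\phi$ with transform $\Phi$, the Cauchy--Schwarz inequality then gives
\begin{multline}
\sum_j\max_y|\langle h*\pi_{j,y},\phi\rangle|^2\\
\le\sum_j\int u_j\,d\mu\int|\Phi|^2u_j\,d\mu\le\frac{Ck}{\lambda^2}.
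\label{eq:bessel}
\end{multline}

\subsubsection*{Pixelwise comparison with the zero image}
Let $\Pi_x$ be the orthogonal projector onto the span of the vectors of $\RR^{\DD'}$ defining the linear forms used at $x$. Let $\chi(x,s)=\|\Pi_x(h*s)\|^2/\gamma$. The laws of $\Pi_xr$ under the images $0$ and $s$ have overlap $2\mathsf P(\mathcal N(0,1)>\chi(x,s)^{1/2}/2)$. It follows that
\[
\E_0\,\hs(x)^2+\E_s\big(\hs(x)-s(x)\big)^2\ge0.3\,s(x)^2\big(1-\chi(x,s)\big).
\]
If $\cR^*$ denotes the supremum in the proposition, then every $s\in\cK_1(R)$ satisfies
\begin{equation}
2\cR^*\ge0.3\Big(\|s\|^2-\sum_xs(x)^2\chi(x,s)\Big).
\label{eq:two}
\end{equation}

Let $A^2=c_1\gamma\lambda/M$ with $c_1\le1$. Draw $s$ uniformly among the images $A\operatorname{Re}\pi_{j,y}$ and $A\operatorname{Im}\pi_{j,y}$. They belong to $\cK_1(R)$, because $\|s\|_1\le Ak\le R$. By \eqref{eq:wnorm}, the mean of $\|s\|^2$ is at least $cA^2k$.

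For fixed $x$ and $j$, we have $\sum_yw_j(x-y)^2\le k$. Apply \eqref{eq:bessel} to each vector of an orthonormal basis of the range of $\Pi_x$, and sum over the $D$ pixels. Since there are at least $c\sqrt\lambda\,D$ packets, the mean of $\sum_xs(x)^2\chi(x,s)$ is at most
\[
\frac C{\sqrt\lambda\,D}\cdot\frac{A^4}\gamma\cdot Dk\cdot\frac{Mk}{\lambda^2}=\frac{CA^4Mk}{\gamma\lambda}=Cc_1A^2k .
\]
For $c_1$ small enough, averaging \eqref{eq:two} gives $\cR^*\ge cA^2k$. This is of order $R^2\lambda^{-3/2}=R^2(\gamma/(MR^2))^{3/8}$, which completes the proof.
\end{appendices}

\end{document}
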